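\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\sem}[1]{\llbracket #1\rrbracket}
\newcommand{\nt}{{\sim}}
\newcommand{\sy}[1]{\mathsf{#1}}
\newcommand{\HOL}{\mathcal{HOL}}
\newcommand{\MP}{M_{\sy P}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\again}[2]{\medskip\noindent\textbf{#1.} \emph{#2}}

\begin{document}
\title{Rewriting Higher-Order Logic Programs to Reach the Well-Founded Model in Two Rounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Charalambidis, Rondogiannis and Symeonidou construct the well-founded model of a higher-order logic program by a transfinite sequence of stable revisions, which we call rounds. We prove that, under their semantics, every program of order $k$ can be rewritten into a polynomially larger program of order at most $k+2$ that needs at most two rounds and gives each original predicate the same three-valued meaning. If the rewriting may not introduce quantifiers over predicates, three rounds suffice. Over infinite Herbrand universes both numbers are optimal, however much the order is raised. It follows from our construction that the well-founded model is the value of an explicit expression in the least model of a single recursive definition. We also prove that the iteration inside the rounds cannot be removed. Over an infinite universe, for every integer $j\geq1$ there is a one-clause predicate of order $j+3$ such that any program defining it in finitely many rounds has an inner iteration of length at least $\beth_j^+$.
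\end{abstract}

\section{Introduction}
A basic feature of the well-founded semantics~\cite{VRS91} is that truth and falsity are established in turns. Atoms known to be false allow new atoms to be derived, atoms known to be true make new sets unfounded, and this exchange may continue transfinitely~\cite{VG93}. For normal first-order programs the exchange cannot be avoided. Finitely many turns produce only arithmetical sets, while the well-founded model can be $\Pi^1_1$-complete~\cite{Sch95}. Even on finite databases, stratified programs are strictly weaker than unrestricted ones~\cite{Kol91}.

Extensional higher-order logic programming began with the positive programs of Wadge~\cite{Wad91}. Charalambidis, Rondogiannis and Symeonidou~\cite{CRS18} gave it a well-founded semantics by interpreting predicates as three-valued Fitting-monotonic functions and extending consistent approximation fixpoint theory~\cite{DMT04}. Their Theorem~1 obtains the model after some ordinal number $\delta$ of applications of the stable revision operator. We call these applications \emph{rounds}. As we will see, programs with a single clause may need more than continuum many of them.

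There is some evidence that higher types can take over the work of the rounds. For the related semantics of~\cite{BCC24}, stratified and unrestricted Higher-Order Datalog express the same queries on finite databases at every order from two on~\cite{CKNR25}. That result is proved by simulating Turing machines, and does not cover function symbols, undefined answers or the meaning of higher-order predicates. This leads to the question: ``How small can the ordinal $\delta$ of~\cite{CRS18} be made, if the program may be rewritten but every predicate must keep its meaning?''

We answer this question exactly. Our contributions are the following:
\begin{itemize}
\item Every program of order $k$ can be rewritten into one of order at most $k+2$ with $\delta\leq2$. The recursive part of the new program has a least model. This gives a description of the well-founded model that does not mention stable revision; alternative descriptions were asked for in~\cite[Section 7]{CRS18}. A second rewriting, of the same order, introduces no quantifiers over predicates and achieves $\delta\leq3$.
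\item Over an infinite Herbrand universe neither bound can be improved, even by programs of arbitrarily high order. Some second-order predicate cannot be defined in one round. Some third-order predicate, given by a single clause without quantifiers or negation, cannot be defined in two rounds without quantifiers over predicates.
\item Over an infinite Herbrand universe, rewriting cannot also make the rounds short. For each integer $j\geq1$ we give a predicate of order $j+3$ such that every program defining it in finitely many rounds has an inner iteration of at least $\beth_j^+$ steps.
\end{itemize}

Section~\ref{overview} explains the ideas informally and Section~\ref{language} recalls the language and its semantics. Section~\ref{upper} presents the two rewritings, Section~\ref{lower} the lower bounds, and Section~\ref{related} related work and open problems. The proofs are collected in the appendices.

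\section{An Intuitive Overview of the Rewriting}\label{overview}
A higher-order language can express recursion once and for all, by a clause that appears in~\cite[Section 7]{CRS18}:
\[\sy s\leftarrow\lambda\sy Q.\,\sy Q\,(\sy s\,\sy Q).\]
This saves no rounds. The argument $\sy Q$ may involve negation, so $\sy s$ inherits the alternation of every operator of the appropriate type. We will use instead a predicate $\sy m$ that lets true atoms depend only on true atoms, and false atoms only on false ones. Its meaning is complete after one round.

We would then like to program stable revision in terms of $\sy m$. In a first-order program one would read the positive literals of a body from an interpretation $x$ and the negative ones from an interpretation $y$. In a body such as $\sy Q\,\sy p$, however, the occurrence of $\sy p$ has no polarity. The unknown function $\sy Q$ must be given \emph{one} argument that combines the true atoms of $x$ with the false atoms of $y$. No Fitting-monotonic function does this, because on an atom that is true in $x$ and false in $y$ it would have to return both values.

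The quantifiers provide a way around the difficulty. They range over three-valued objects, including the everywhere undefined object $\bot$. By monotonicity, an existential statement is false exactly when its instance at $\bot$ is false, and dually for universal statements. Consider now, for an operator $\Psi$,
\[\exists v\,\forall v'\;\Psi\big((v\wedge x)\vee(v'\wedge y)\big).\]
To make this true, one chooses $v$ while $v'=\bot$. The argument of $\Psi$ is then a consistent selection from the true atoms of $x$ and the false atoms of $y$. To make it false, one chooses $v'$ while $v=\bot$, and the roles of $x$ and $y$ are exchanged. This is the separation of polarities that we need. With it, the whole construction of the model becomes a non-recursive expression over $\sy m$, which the second round evaluates.

Only one witness is ever needed for these quantifiers, namely the well-founded model itself. We can therefore replace them by a predicate that tries the value of the very expression in which it occurs. This circular definition is resolved correctly, at the price of one more round.

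\section{The Language $\HOL$ and its Well-Founded Semantics}\label{language}
In this section we recall what we need from~\cite{CRS18}. \emph{Argument types} $\rho$ are $\iota$ and the \emph{predicate types} $\pi=\rho_1\to\cdots\to\rho_n\to o$, $n\geq0$. The \emph{order} of $\iota$ is $0$, and that of $\pi$ is one more than the largest order of a $\rho_i$ (and $1$ if $n=0$). Expressions are built from variables, constants, function symbols, $\sy{true}$ and $\sy{false}$, using application, $\lambda$-abstraction, $\wedge$ and $\vee$ at all predicate types, negation $\nt$ at type $o$, equality $\approx$ of individuals, and quantifiers $\exists_\rho$. We call $\exists_\rho$ a \emph{predicate quantifier} if $\rho\neq\iota$. A \emph{program} is a finite set of clauses $\sy p\leftarrow\sy E$ with $\sy E$ closed. Its \emph{order} is the largest order of one of its predicate constants.

Let $D$ be the Herbrand universe, which is countable. We put $\sem\iota=D$, ordered by equality. The truth values carry the \emph{information ordering} $\preceq$, in which $\mathit{undef}$ lies below the incomparable values $\mathit{true}$ and $\mathit{false}$. The set $\sem\pi$ consists of the $\preceq$-monotonic maps from $\sem{\rho_1}\times\cdots\times\sem{\rho_n}$ to the truth values, ordered pointwise.

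We identify $x\in\sem\pi$ with the pair $(x^+,x^-)$ of the sets of tuples on which it is true and false. The pairs that arise are exactly the pairs of disjoint \emph{up-sets}, that is, upward closed sets. Thus $\preceq$ is inclusion in both components, with least element $\bot=(\emptyset,\emptyset)$. The \emph{truth ordering} $x\leq y$ means $x^+\subseteq y^+$ and $x^-\supseteq y^-$. We have
\[x\vee y=(x^+\cup y^+,\,x^-\cap y^-),\qquad x\wedge y=(x^+\cap y^+,\,x^-\cup y^-).\]
Negation exchanges $\mathit{true}$ and $\mathit{false}$. An expression $\exists_\rho\sy R\,\sy E$ is true if some instance over $\sem\rho$ is true, and false if all instances are false. The value of every expression is $\preceq$-monotonic in the values of its predicate constants and free variables.

An \emph{atom} of a program $\sy P$ is a tuple $(\sy p,d_1,\ldots,d_n)$ consisting of a predicate constant and semantic arguments for it. Atoms with the same constant are ordered componentwise. The set $\mathcal H$ of interpretations is then the set of pairs of disjoint up-sets of atoms. The $\preceq$-monotonic operator $\Psi:\mathcal H\to\mathcal H$ gives each constant the disjunction of the values of its clause bodies, and $z$ is a \emph{model} if $\Psi(z)\leq z$.

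\begin{definition}\label{rounds}
The \emph{stages} $M_\alpha=(T_\alpha,F_\alpha)$ of $\sy P$ start from $M_0=\bot$ and take unions at limit ordinals. \emph{Round} $\alpha+1$ computes:
\begin{itemize}
\item $T_{\alpha+1}$, the least fixpoint of $T\mapsto\Psi(T,F_\alpha)^+$ on the up-sets disjoint from $F_\alpha$;
\item $F_{\alpha+1}$, the greatest fixpoint of $F\mapsto\Psi(T_\alpha,F)^-$ on the up-sets disjoint from $T_\alpha$.
\end{itemize}
We write $\delta(\sy P)$ for the least $\delta$ with $M_\delta=M_{\delta+1}$. The \emph{well-founded model} is $\MP=M_{\delta(\sy P)}=(T_*,F_*)$.
\end{definition}

This is the sequence $(I_\alpha,J_\alpha)$ of~\cite[Theorem 1]{CRS18}: under the bijection of that paper, $I_\alpha$ is true exactly on $T_\alpha$, and $J_\alpha$ is false exactly on $F_\alpha$. We use the following facts from that theorem and from~\cite[Appendix C]{CRS18}. Both maps send the indicated complete lattices into themselves, the stages form a $\preceq$-increasing sequence in $\mathcal H$, and $\Psi(\MP)=\MP$.

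The \emph{lower loop} of round $\alpha+1$ is the sequence given by $T_\alpha^0=\emptyset$ and $T_\alpha^{\xi+1}=\Psi(T_\alpha^\xi,F_\alpha)^+$, with unions at limits. Its \emph{length} is the least $\xi$ with $T_\alpha^\xi=T_{\alpha+1}$. The \emph{upper loop} is the dual decreasing iteration that converges to $F_{\alpha+1}$.

We need two lemmas, proved in Appendix~\ref{appA}. The first is a form of the unfounded set principle of~\cite{VRS91}. Note that $U$ is not assumed to be disjoint from $T_\alpha$.

\begin{lemma}\label{unfounded}
Let $U$ be an up-set of atoms. Suppose that every $a\in U$ belongs to $\Psi(z)^-$ for some $z\in\mathcal H$ with $z^+\subseteq T_\alpha$ and $z^-\subseteq U$. Then $U\subseteq F_{\alpha+1}$.
\end{lemma}

\begin{lemma}\label{freeze}
Let $S$ be a set of predicate constants whose clauses mention no other predicate constants. The stages of $\sy P$ restricted to $S$ are the stages of these clauses. If $M_\alpha$ and $M_{\alpha+1}$ agree on $S$, then the rest of $M_{\alpha+1}$ can be computed with the members of $S$ held fixed at these values.
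\end{lemma}

\begin{definition}
A program $\sy P'$ \emph{defines} $d\in\sem\pi$ if its Herbrand universe is $D$ and $M_{\sy P'}(\sy p)=d$ for some constant $\sy p$. It is a \emph{rewriting} of $\sy P$ if it has the same Herbrand universe and $M_{\sy P'}(\sy p)=\MP(\sy p)$ for every predicate constant $\sy p$ of $\sy P$.
\end{definition}

A rewriting must therefore preserve all three truth values on all arguments, including arguments that no expression denotes.

\section{Reaching the Well-Founded Model in Two or Three Rounds}\label{upper}
Fix a program $\sy P$ of order $k$ with predicate constants $\sy p_1:\pi_1,\ldots,\sy p_r:\pi_r$, so that $\mathcal H=\sem{\pi_1}\times\cdots\times\sem{\pi_r}$.

We use a product type $H$ for $\mathcal H$ as an abbreviation. A variable or expression of type $H$ is an $r$-tuple of variables or expressions. A function into $H$ is an $r$-tuple of functions, and a function of a tuple is curried. The connectives act componentwise. Replacing the constants $\sy p_i$ in the clause bodies by variables and abstracting gives a closed expression $\sy B:H\to H$ that denotes $\Psi$ and contains no predicate constants.

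Our expressions have two parameters, which the two rewritings instantiate differently. The first is an expression $\sy u:o$ with value $\mathit{undef}$. We write $\uu:H$ for the tuple with components $\lambda\vec{\sy R}.\sy u$, which denotes $\bot$. The second is an expression $\sy A:(H\to o)\to o$ that plays the role of a universal quantifier. For $\sy E:H$ we let $\widehat\forall\sy V\,\sy E$ and $\widehat\exists\sy V\,\sy E$ be the tuples whose $i$-th components are, respectively,
\[\lambda\vec{\sy R}.\,\sy A\,(\lambda\sy V.\,\sy E_i\,\vec{\sy R})
\qquad\text{and}\qquad
\lambda\vec{\sy R}.\,\nt\sy A\,(\lambda\sy V.\,\nt(\sy E_i\,\vec{\sy R})).\]

We start with the fixpoint predicate $\sy m:(H\to H)\to H$. Its clause, which abbreviates $r$ clauses, depends only on the types $\pi_i$:
\begin{equation}\label{mclause}
\sy m\leftarrow\lambda\sy Q.\,
\Big(\big(\sy Q\,(\sy m\,\sy Q\vee\uu)\vee\uu\big)\wedge\sy Q\,(\sy m\,\sy Q)\Big)
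\vee\Big(\sy Q\,(\sy m\,\sy Q\wedge\uu)\wedge\uu\Big).
\end{equation}

\begin{lemma}\label{mlemma}
At every stage $\alpha\geq1$ of clause~\eqref{mclause}, the value of $\sy m$ is the function $\mu$ given by
\[\mu(Q)=\big(\operatorname{lfp}(T\mapsto Q(T,\emptyset)^+),\ \operatorname{gfp}(F\mapsto Q(\emptyset,F)^-)\big),\]
where $T$ and $F$ range over all up-sets of atoms of $\sy P$. Moreover, $\mu$ is the $\leq$-least model of~\eqref{mclause}.
\end{lemma}

We now introduce four abbreviations:
\begin{align*}
\sy G&=\lambda\sy X.\lambda\sy Y.\ \widehat\exists\sy V\ \widehat\forall\sy V'\ \sy B\big((\sy V\wedge\sy X)\vee(\sy V'\wedge\sy Y)\big),\\
\sy C&=\lambda\sy Y.\ \sy m\,(\lambda\sy X.\,\sy G\,\sy X\,\sy Y),\\
\sy L&=\sy m\,(\lambda\sy Y.\,\sy C\,(\sy C\,\sy Y)),\\
\sy W&=\sy L\vee(\uu\wedge\sy C\,\sy L).
\end{align*}
The expression $\sy C$ imitates stable revision. The last two lines follow the alternating fixpoint of Van Gelder~\cite{VG93}, in the form given to it by Fitting~\cite{Fit93}.

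For a nonempty set $\mathcal B\subseteq\mathcal H$, let $\forall_{\mathcal B}\in\sem{(H\to o)\to o}$ be true at $Q$ if $Q(\bot)=\mathit{true}$, false at $Q$ if $Q(v)=\mathit{false}$ for some $v\in\mathcal B$, and undefined otherwise. The next proposition is the main step of both rewritings.

\begin{proposition}\label{main}
If $\sy m$ denotes $\mu$ and $\sy A$ denotes $\forall_{\mathcal B}$, where $\MP\in\mathcal B$, then $\sy W$ denotes $\MP$.
\end{proposition}

\begin{example}
Take $\mathcal B=\mathcal H$. For the program $\sy p\leftarrow\nt\sy p$, the value of $\sy G$ at $(x,y)$ is the negation of $y$. Hence $\sy C$ is negation, $\sy L$ is false, and $\sy W$ is undefined. For $\sy p\leftarrow\sy p$, the value of $\sy G$ at $(x,y)$ is $x$. Hence $\sy C$ is constantly false, and $\sy W$ is false.
\end{example}

\begin{definition}
The program $\sy P^{(2)}$ consists of~\eqref{mclause} and the clauses $\sy p_i\leftarrow\sy W_i$, where
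\[\sy u=\exists_o\sy R\,(\sy R\wedge\nt\sy R),\qquad
\sy A=\lambda\sy Q.\,\nt\exists\sy V_1\cdots\exists\sy V_r\,\nt(\sy Q\,\sy V_1\cdots\sy V_r).\]
The program $\sy P^{(3)}$ also contains~\eqref{mclause} and the clauses $\sy p_i\leftarrow\sy W_i$, but now $\sy u$ and $\sy A$ are new predicate constants, with the clauses
\[\sy u\leftarrow\nt\sy u,\qquad \sy A\leftarrow\lambda\sy Q.\,(\sy Q\,\uu)\wedge(\sy Q\,\sy W).\]
\end{definition}

Both programs have order at most $k+2$. The abbreviations are nested to a fixed depth, so both have size polynomial in that of $\sy P$ with its types written out. Appendix~\ref{appB} proves the statements of this section.

\begin{theorem}\label{two}
For every program $\sy P$, the program $\sy P^{(2)}$ is a rewriting of $\sy P$, and $\delta(\sy P^{(2)})\leq2$.
\end{theorem}

\begin{corollary}\label{least}
For every program $\sy P$, with $\sy u$ and $\sy A$ as in $\sy P^{(2)}$, the model $\MP$ is the value of $\sy W$ in the $\leq$-least model of~\eqref{mclause}.
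\end{corollary}

\begin{theorem}\label{three}
For every program $\sy P$, the program $\sy P^{(3)}$ is a rewriting of $\sy P$, and $\delta(\sy P^{(3)})\leq3$. If $\sy P$ has no predicate quantifiers, neither has $\sy P^{(3)}$.
\end{theorem}

\section{Lower Bounds}\label{lower}
In this section $D$ is infinite, and we suppose that the programs displayed come with symbols that generate it. The proofs are in Appendix~\ref{appC}. Recall that $\beth_0=\aleph_0$ and $\beth_{j+1}=2^{\beth_j}$. Put $\tau_0=\iota$ and $\tau_{j+1}=\tau_j\to o$. Let $\sy S_j$ be the program
\[\sy s\leftarrow\lambda\sy Q.\,\sy Q\,(\sy s\,\sy Q),\qquad \sy s:(\tau_{j+1}\to\tau_{j+1})\to\tau_{j+1},\]
which has order $j+3$, and let $s_j$ be the predicate that it defines. We first record how many rounds the rewritings can save.

\begin{proposition}\label{long}
If $D$ is infinite, then $\delta(\sy S_j)\geq\beth_j^+$ for every integer $j\geq0$.
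\end{proposition}

For the first lower bound we use the second-order program
\begin{align*}
\sy{acc}&\leftarrow\lambda\sy R.\lambda\sy X.\,\nt\exists_\iota\sy Y\,\big((\sy R\,\sy Y\,\sy X)\wedge\nt(\sy{acc}\,\sy R\,\sy Y)\big),\\
\sy{inf}&\leftarrow\lambda\sy R.\lambda\sy X.\,\nt(\sy{acc}\,\sy R\,\sy X).
\end{align*}
Let $\mathit{inf}$ be the meaning of $\sy{inf}$. The next two theorems show that Theorems~\ref{two} and~\ref{three} are optimal.

\begin{theorem}\label{notone}
If $D$ is infinite, every program $\sy P$ that defines $\mathit{inf}$ has $\delta(\sy P)\geq2$.
\end{theorem}

\begin{theorem}\label{nottwo}
If $D$ is infinite, every program $\sy P$ without predicate quantifiers that defines $s_0$ has $\delta(\sy P)\geq3$.
\end{theorem}

Our rewritings move the transfinite iteration into the loops of the first round. The last theorem shows that some long loop has to remain, even if quantifiers of very high type are available for guessing its outcome.

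\begin{theorem}\label{inner}
Let $D$ be infinite and let $j\geq1$ be an integer. Every program $\sy P$ that defines $s_j$ and has finite $\delta(\sy P)$ has a lower loop of length at least $\beth_j^+$.
\end{theorem}

\section{Related and Future Work}\label{related}
The closest earlier result that we know is the equivalence of stratified and unrestricted Higher-Order Datalog in~\cite{CKNR25}. It concerns the semantics of~\cite{BCC24} and queries on finite databases, and it preserves the order. Our rewritings apply to every Herbrand universe and preserve the entire model, but they raise the order. They are not stratified in the syntactic sense of~\cite{BCC24}, because $\sy m$ occurs inside an argument in its own clause.

The description of the well-founded model by the extreme fixpoints of the square of an antimonotonic operator is due to Van Gelder~\cite{VG93} and Fitting~\cite{Fit93}. Nesting fixpoints by passing functions to a fixpoint combinator is a familiar device in typed calculi such as higher-order fixpoint logic~\cite{VV04}. In that logic the types record polarities, whereas in $\HOL$ they do not. The new ingredients here are the expression $\sy G$, which recovers the polarities, clause~\eqref{mclause}, and the self-referential quantifier of $\sy P^{(3)}$. Bruse~\cite{Bru16} proved that an alternation hierarchy of higher-order fixpoint logic is strict. He counts the priorities of an automaton, which is a different measure from the number of rounds. Uncountable closure ordinals of individual formulas of the modal $\mu$-calculus are studied in~\cite{GS17}. Theorem~\ref{inner} is of another kind, as it concerns all definitions of one predicate in finitely many rounds.

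The lower bounds use the standard method of logical relations. Theorem~\ref{nottwo} adapts the observation, familiar from higher-type recursion theory~\cite{LN15}, that a computation consults a type-two argument at only countably many points. Theorem~\ref{inner} adapts the classical argument for the undefinability of well-order~\cite{LE66}.

The three-valued range of the predicate quantifiers in~\cite{CRS18} has been criticized in~\cite{BCC24,PKDB24}. Theorem~\ref{two} depends on that range, but Theorem~\ref{three} does not. Its proof uses nothing about $\sy B$ except that it denotes a $\preceq$-monotonic operator. It therefore remains valid if, in the spirit of~\cite{PKDB24}, the quantifiers in clause bodies range only over exact elements.

Two questions remain. We have not shown that the increase of the order by two is necessary, and it would be interesting to know how many rounds are needed when the order is fixed. Also, clause~\eqref{mclause} relies on passing partially defined arguments, so our proofs do not settle the corresponding problem for the semantics of~\cite{BCC24}.

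\appendix
\section{Proofs of Section~\ref{language}}\label{appA}

\again{Lemma~\ref{unfounded}}{Let $U$ be an up-set of atoms. Suppose that every $a\in U$ belongs to $\Psi(z)^-$ for some $z\in\mathcal H$ with $z^+\subseteq T_\alpha$ and $z^-\subseteq U$. Then $U\subseteq F_{\alpha+1}$.}
\begin{proof}
We first show that $U\cap T_\alpha=\emptyset$. The set $T_\alpha$ is the union of the sets $T_\beta^\xi$ with $\beta<\alpha$. Fix such a $\beta$. We prove $U\cap T_\beta^\xi=\emptyset$ by induction on $\xi$, where only the successor step needs an argument. Let $a\in U$, take $z$ as in the hypothesis, and put
\[z'=(T_\beta^\xi\cup z^+,\ F_\beta\cup z^-).\]
The first component is contained in $T_\alpha$, so it misses $F_\beta$. It also misses $z^-$, by the induction hypothesis and because $z^+\cap z^-=\emptyset$. Thus $z'\in\mathcal H$. From $z\preceq z'$ we get $a\in\Psi(z')^-$. From $(T_\beta^\xi,F_\beta)\preceq z'$ we get $T_\beta^{\xi+1}\subseteq\Psi(z')^+$. Hence $a\notin T_\beta^{\xi+1}$.

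It follows that $(T_\alpha,U)$ is an interpretation, and it lies above every $z$ of the hypothesis. So $U\subseteq\Psi(T_\alpha,U)^-$, and the Knaster--Tarski theorem gives $U\subseteq F_{\alpha+1}$.
\end{proof}

\again{Lemma~\ref{freeze}}{Let $S$ be a set of predicate constants whose clauses mention no other predicate constants. The stages of $\sy P$ restricted to $S$ are the stages of these clauses. If $M_\alpha$ and $M_{\alpha+1}$ agree on $S$, then the rest of $M_{\alpha+1}$ can be computed with the members of $S$ held fixed at these values.}
\begin{proof}
Each lattice in Definition~\ref{rounds} is the product of a factor for $S$ and a factor for the other constants. On this product the operator has the form $(x,y)\mapsto(f(x),g(x,y))$. Its least fixpoint is $(x_0,\operatorname{lfp}g(x_0,\cdot))$ with $x_0=\operatorname{lfp}f$, and dually for the greatest. The first claim follows by induction on the stage. In the second factor, the members of $S$ are read from $(T_{\alpha+1},F_\alpha)$ for the least fixpoint and from $(T_\alpha,F_{\alpha+1})$ for the greatest. This gives the second claim.
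\end{proof}

\section{Proofs of Section~\ref{upper}}\label{appB}

\again{Lemma~\ref{mlemma}}{At every stage $\alpha\geq1$ of clause~\eqref{mclause}, the value of $\sy m$ is $\mu$. Moreover, $\mu$ is the $\leq$-least model of~\eqref{mclause}.}
\begin{proof}
Let $\sy Q$ have the value $Q$, and let $x$ be the value of $\sy m\,\sy Q$ in some interpretation. Put $T'=Q(x^+,\emptyset)^+$ and $F'=Q(\emptyset,x^-)^-$. Since $x\vee\bot=(x^+,\emptyset)$ and $x\wedge\bot=(\emptyset,x^-)$, the body of~\eqref{mclause} at $Q$ has the value
\[\big((T',\emptyset)\wedge Q(x)\big)\vee(\emptyset,F')=\big(T'\cap Q(x)^+,\ Q(x)^-\cap F'\big)=(T',F').\]
The last equality holds because $Q$ is monotonic.

So the true part of the body at $Q$ depends only on $x^+$, and the false part only on $x^-$. In the first round both lattices contain all up-sets and the loops act separately on each $Q$. The first stage is therefore $\mu$; in particular, $\mu$ is an element of the appropriate type. The second round has the same two operators, restricted to smaller lattices that still contain $\mu^+$ and $\mu^-$ respectively. It yields $\mu$ again.

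If $z$ is a model of~\eqref{mclause}, then $z(Q)^+$ is a pre-fixpoint of $T\mapsto Q(T,\emptyset)^+$ and $z(Q)^-$ is a post-fixpoint of $F\mapsto Q(\emptyset,F)^-$. Hence $\mu\leq z$. As a fixpoint, $\mu$ is itself a model.
\end{proof}

\again{Proposition~\ref{main}}{If $\sy m$ denotes $\mu$ and $\sy A$ denotes $\forall_{\mathcal B}$, where $\MP\in\mathcal B$, then $\sy W$ denotes $\MP$.}
\begin{proof}
Write $G,C,L,W$ for the values of the four expressions. The stages in this proof are those of $\sy P$. By the definition of $\forall_{\mathcal B}$, an atom is true under the prefix $\widehat\exists\sy V\,\widehat\forall\sy V'$ iff it is true at $(v,\bot)$ for some $v\in\mathcal B$. It is false iff it is false at $(\bot,v)$ for some $v\in\mathcal B$. Computing the argument of $\sy B$ in these two cases gives
\begin{align}
G((T,\emptyset),y)^+&=\bigcup_{v\in\mathcal B}\Psi\big(v^+\cap T,\ v^-\cap y^-\big)^+,\label{gplus}\\
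G((\emptyset,F),y)^-&=\bigcup_{v\in\mathcal B}\Psi\big(v^+\cap y^+,\ F\cap(v^-\cup y^-)\big)^-.\label{gminus}
\end{align}
The set $C(y)^+$ is the least fixpoint of~\eqref{gplus} in $T$, and $C(y)^-$ is the greatest fixpoint of~\eqref{gminus} in $F$. We establish four properties, for all $y\in\mathcal H$ and all $\alpha$.

\smallskip\noindent\emph{(a) If $y^-\subseteq F_*$, then $C(y)^+\subseteq T_*$.}
For $T=T_*$, every argument of $\Psi$ in~\eqref{gplus} lies below $\MP$. Since $\Psi(\MP)=\MP$, the set $T_*$ is a pre-fixpoint.

\smallskip\noindent\emph{(b) If $y^+\subseteq T_*$, then $C(y)^-\subseteq F_*$.}
By~\eqref{gminus}, the set $U=C(y)^-$ satisfies the hypothesis of Lemma~\ref{unfounded} with $\alpha=\delta(\sy P)$.

\smallskip\noindent\emph{(c) If $y^-\supseteq F_\alpha$, then $C(y)^+\supseteq T_{\alpha+1}$.}
We show $T_\alpha^\xi\subseteq C(y)^+$ by induction on $\xi$. If this holds for $\xi$, take $T=C(y)^+$ and $v=\MP$ in~\eqref{gplus}. The argument of $\Psi$ lies above $(T_\alpha^\xi,F_\alpha)$, so $T_\alpha^{\xi+1}\subseteq C(y)^+$.

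\smallskip\noindent\emph{(d) If $y^+\supseteq T_\alpha$, then $C(y)^-\supseteq F_{\alpha+1}$.}
Take $F=F_{\alpha+1}$ and $v=\MP$ in~\eqref{gminus}. The argument of $\Psi$ lies above $(T_\alpha,F_{\alpha+1})$, so $F_{\alpha+1}$ is a post-fixpoint.

\smallskip
Now $L^+$ is the least fixpoint of $T\mapsto C(C(T,\emptyset))^+$. By (b) and (a), $T_*$ is a pre-fixpoint, so $L^+\subseteq T_*$. Conversely, suppose $T_\alpha\subseteq L^+$. Then (d) gives $F_\alpha\subseteq C(L^+,\emptyset)^-$, and (c) gives $T_{\alpha+1}\subseteq L^+$. By induction on $\alpha$ we obtain $L^+=T_*$. Properties (b) and (d) then yield $C(L)^-=F_*$.

Next, $L^-$ is the greatest fixpoint of $F\mapsto C(C(\emptyset,F))^-$. By (c) and (d) with $\alpha=\delta(\sy P)$, the set $F_*$ is a post-fixpoint, so $L^-\supseteq F_*$. Therefore
\[W=L\vee(\bot\wedge C(L))=(L^+,\ L^-\cap C(L)^-)=(T_*,F_*).\qedhere\]
\end{proof}

\again{Theorem~\ref{two}}{For every program $\sy P$, the program $\sy P^{(2)}$ is a rewriting of $\sy P$, and $\delta(\sy P^{(2)})\leq2$.}
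\begin{proof}
The two programs have the same individual constants and function symbols. The expression $\sy u$ denotes $\mathit{undef}$. The expression $\sy A$ denotes $\forall_{\mathcal H}$, because a monotonic $Q$ is true everywhere iff it is true at $\bot$. By Lemmas~\ref{freeze} and~\ref{mlemma}, $\sy m$ has the value $\mu$ from stage $1$ on. No other predicate constant occurs in $\sy W$. By Lemma~\ref{freeze} and Proposition~\ref{main}, the tuple $(\sy p_1,\ldots,\sy p_r)$ has the value $\MP$ at stages $2$ and $3$. So these two stages coincide.
\end{proof}

Corollary~\ref{least} follows from Lemma~\ref{mlemma} and Proposition~\ref{main} with $\mathcal B=\mathcal H$.

\again{Theorem~\ref{three}}{For every program $\sy P$, the program $\sy P^{(3)}$ is a rewriting of $\sy P$, and $\delta(\sy P^{(3)})\leq3$. If $\sy P$ has no predicate quantifiers, neither has $\sy P^{(3)}$.}
\begin{proof}
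The last claim is clear. We determine the values of $\sy u$, $\sy m$, $\sy A$ and the $\sy p_i$ in turn, using Lemma~\ref{freeze} each time. The constant $\sy u$ is undefined at every stage. Hence $\sy m$ has the value $\mu$ from stage $1$ on.

Consider the clause for $\sy A$, and let $w$ be the current value of $\sy W$. By the monotonicity of $Q$, the body is true at $Q$ iff $Q(\bot)$ is true, and false at $Q$ iff $Q(w)$ is false. Thus from stage $1$ on the true part of $\sy A$ is
\[E=\{Q: Q(\bot)=\mathit{true}\}.\]
We claim that from stage $2$ on its false part is
\[E'=\{Q: Q(\MP)=\mathit{false}\}.\]
In each round after the first, this false part is the greatest fixpoint of
\[h(F)=\{Q: Q(w_F)=\mathit{false}\},\]
where $F$ ranges over the up-sets disjoint from $E$, and $w_F$ is the value of $\sy W$ when $\sy m$ denotes $\mu$ and $\sy A$ denotes $(E,F)$.

Every $Q$ in such an $F$ is false somewhere. Otherwise $Q$ would lie below the constantly true function, which would then belong to $F\cap E$. Hence $(E,F)\preceq\forall_{\mathcal H}$. Monotonicity and Proposition~\ref{main} give $w_F\preceq\MP$, so $h(F)\subseteq E'$ for every $F$. On the other hand, $(E,E')=\forall_{\{\MP\}}$. Proposition~\ref{main} gives $w_{E'}=\MP$, so $h(E')=E'$. This proves the claim.

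From stage $2$ on, then, $\sy A$ denotes $\forall_{\{\MP\}}$. By Proposition~\ref{main} once more, $(\sy p_1,\ldots,\sy p_r)$ has the value $\MP$ at stages $3$ and $4$, and these stages coincide.
\end{proof}

\section{Proofs of Section~\ref{lower}}\label{appC}
Call two elements \emph{incompatible} if they have no common $\preceq$-upper bound. The set $\sem{\tau_j}$ contains $\beth_j$ pairwise incompatible elements. For $j=0$ take $D$. Given such a family for $\tau_j$, each of its subsets $Y$ determines an element of $\sem{\tau_{j+1}}$ that is true above the members of $Y$, false above the other members, and undefined elsewhere. Different subsets give incompatible elements.

\again{Proposition~\ref{long}}{If $D$ is infinite, then $\delta(\sy S_j)\geq\beth_j^+$ for every integer $j\geq0$.}
\begin{proof}
Let $\theta<\beth_j^+$, and choose pairwise incompatible $a_\xi,b_\xi\in\sem{\tau_j}$ for $\xi<\theta$. Define $Q(x)$ to be true above $a_\xi$ if $x(b_\xi)$ is false, false above $b_\xi$ if $x(a_\eta)$ is true for all $\eta<\xi$, and undefined elsewhere. The map $Q$ is monotonic. From $s_j(Q)=Q(s_j(Q))$ it follows by induction that $s_j(Q)$ is true at every $a_\xi$ and false at every $b_\xi$.

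If $(\sy s,Q,a_\xi)\in T_{\alpha+1}$, then $(\sy s,Q,b_\xi)\in F_\alpha$. If $(\sy s,Q,b_\xi)\in F_{\alpha+1}$, then $(\sy s,Q,a_\eta)\in T_\alpha$ for all $\eta<\xi$. So the stage at which $(\sy s,Q,a_\xi)$ becomes true increases strictly with $\xi$, and $\delta(\sy S_j)\geq\theta$.
\end{proof}

For Theorems~\ref{notone} and~\ref{inner} we need to transfer facts from countable models of the semantics to the semantics itself. Fix a program $\sy P$. Let $\mathfrak S$ be the many-sorted first-order structure that has:
\begin{itemize}
\item a sort $\sem\rho$ for every argument type, with $\preceq$ and the application maps;
\item constants for the elements of $D$ and for the truth values;
\item for every expression, a function giving its value from the values of the predicate constants and free variables;
\item relations for the sets $T_i$ and $F_i$, for $i<\omega$.
\end{itemize}
We allow $\mathfrak S$ to be expanded by further sorts and symbols, as long as the language stays countable. An \emph{$\omega$-model} is a countable structure $N$ that is elementarily equivalent to $\mathfrak S$ and whose sort $\iota$ is $D$. Countable elementary substructures of $\mathfrak S$ are examples.

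Define a relation $d\lhd d'$ between elements $d$ of $N$ and elements $d'$ of $\mathfrak S$ of the same type. At $\iota$ it is equality. At a predicate type it means that $d(\vec e\,)\preceq d'(\vec e\,')$ whenever $\vec e\lhd\vec e\,'$ componentwise. We then call $d'$ a \emph{lift} of $d$. For a set $X$ of tuples or atoms of $N$, let $X^\uparrow$ be the set of all lifts of its members. The relation $d\lhd d'$ is preserved when $d$ decreases or $d'$ increases, so $X^\uparrow$ is an up-set. Put $d^\uparrow=((d^+)^\uparrow,(d^-)^\uparrow)$ at predicate types and $d^\uparrow=d$ at $\iota$.

\begin{lemma}\label{lift}
Let $N$ be an $\omega$-model.
\begin{enumerate}
\item For every $d$ in $N$ of type $\rho$, we have $d^\uparrow\in\sem\rho$ and $d\lhd d^\uparrow$.
\item Two elements of $N$ with a common lift have a common upper bound in $N$.
\item For every interpretation $z$ in $N$, we have $\Psi^N(z)^\uparrow\preceq\Psi(z^\uparrow)$.
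\item If $(T_i^N)^\uparrow\subseteq T_i$, then $(F_{i+1}^N)^\uparrow\subseteq F_{i+1}$.
\end{enumerate}
\end{lemma}
\begin{proof}
We prove 1 and 2 by simultaneous induction on the type. Both are trivial at $\iota$. For 1, it suffices to see that the components of $d^\uparrow$ are disjoint. If a tuple of $d^+$ and a tuple of $d^-$ had a common lift, then by 2 they would have a common upper bound in $N$. This contradicts the monotonicity of $d$ in $N$.

For 2, note that incompatible predicates in $\mathfrak S$ take the values $\mathit{true}$ and $\mathit{false}$ at some one tuple, since otherwise their componentwise union is an upper bound. The same therefore holds in $N$. By 1 this tuple has a lift, at which a common lift of the two predicates would be both true and false.

For 3, we show by induction on expressions that $\lhd$-related values of the predicate constants and free variables give $\lhd$-related values of the expression. The semantic equations hold in $N$ because they are first-order. Terms and equalities have the same value on both sides. Application and abstraction follow from the definition of $\lhd$. The connectives and $\exists_\iota$ are monotonic operations that are the same on both sides.

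There remains a predicate quantifier. If it is true in $N$, then by 1 its witness has a lift, which is a witness in $\mathfrak S$. If it is false in $N$, then its instance at the everywhere undefined element of $N$ is false. Every element of $\mathfrak S$ of that type is a lift of this element, so all instances in $\mathfrak S$ are false. We conclude that $\Psi^N(z)\lhd\Psi(z^\uparrow)$, which is 3.

For 4, let $z=(T_i^N,F_{i+1}^N)$. In $N$ this is an interpretation with $z^-=\Psi^N(z)^-$. By 3, $(z^-)^\uparrow\subseteq\Psi(z^\uparrow)^-$, and Lemma~\ref{unfounded} applies.
\end{proof}

\again{Theorem~\ref{notone}}{If $D$ is infinite, every program $\sy P$ that defines $\mathit{inf}$ has $\delta(\sy P)\geq2$.}
\begin{proof}
For a two-valued binary relation $R$ on $D$, each lower loop of the clause for $\sy{acc}$ generates the well-founded part of $R$. So the set
\[X=\{(R,d): R\text{ is two-valued and }\mathit{inf}(R,d)=\mathit{false}\}\]
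consists of the pairs in which $d$ belongs to the well-founded part of $R$. The set of well-founded trees reduces continuously to $X$, so $X$ is not analytic~\cite[Section 27.A]{Kec95}.

Suppose that $\sy P$ defines $\mathit{inf}$ by a constant $\sy p$ and that $\delta(\sy P)\leq1$. We claim that $(R,d)\in X$ iff some $\omega$-model $N$ has an element $R_0$ with the same graph as $R$ such that $(\sy p,R_0,d)\in F_1^N$. From left to right, take a countable elementary substructure containing $R$. From right to left, we have $R_0\lhd R$, and Lemma~\ref{lift}(4) with $i=0$ gives $(\sy p,R,d)\in F_1$.

The stated condition is Borel in $R$, $d$ and a code for $N$. Hence $X$ is analytic, a contradiction.
\end{proof}

\again{Theorem~\ref{nottwo}}{If $D$ is infinite, every program $\sy P$ without predicate quantifiers that defines $s_0$ has $\delta(\sy P)\geq3$.}
\begin{proof}
In this proof, expressions use the symbols of $\sy P$ and have no predicate quantifiers. Let $\mathcal K$ be the collection of all elements, of any argument type, that lie $\preceq$-below the value in $\MP$ of some closed expression. It contains $D$. If the predicate constants and free variables of an expression have values in $\mathcal K$, then so does the expression: substitute the bounding expressions and use monotonicity.

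Define $d\unlhd d'$ to be equality at $\iota$. At a predicate type, let it mean that $d'\in\mathcal K$ and that $d(\vec e\,)\preceq d'(\vec e\,')$ whenever $\vec e\unlhd\vec e\,'$. Then $\unlhd$-related values of the predicate constants and free variables give $\unlhd$-related values of every expression. Indeed, membership in $\mathcal K$ has just been shown. The other condition follows by induction on the expression, from the definition of $\unlhd$ for application and abstraction, and from monotonicity for the connectives and $\exists_\iota$.

Call a set $X$ of atoms \emph{closed} if $(\sy p,\vec e\,)\in X$ and $\vec e\unlhd\vec e\,'$ imply $(\sy p,\vec e\,')\in X$. Unions and intersections of closed sets are closed. If $z\in\mathcal H$ gives every constant a value in $\mathcal K$, and $z^+$ and $z^-$ are closed, then $z\unlhd z$. It follows that $\Psi(z)^+$ and $\Psi(z)^-$ are closed.

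The upper loop of round~1 starts from the set of all atoms. It applies $\Psi$ only to interpretations $(\emptyset,F)$, whose components lie below values of expressions $\lambda\vec{\sy R}.\sy{false}$. By induction along this loop, $F_1$ is closed. The lower loop of round~2 starts from $\emptyset$ and applies $\Psi$ only to interpretations $(T_1^\xi,F_1)\preceq\MP$. By induction along that loop, \emph{$T_2$ is closed}.

We now show that the true part of $s_0$ is not closed. Fix $d_0\in D$. There are countably many closed expressions, and two-valued elements of $\sem{\iota\to o}$ are maximal, so only countably many of them belong to $\mathcal K$. Choose a two-valued $\chi\notin\mathcal K$ that is true at $d_0$. Say that $x$ \emph{matches} if it agrees with $\chi$ outside $d_0$. No element of $\mathcal K$ matches, because its disjunction with the value of $\lambda\sy X.(\sy X\approx d_0)$ would be $\chi$. Put $c=(\chi^+\setminus\{d_0\},\emptyset)$ and define monotonic maps
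\[Q_0(x)=c,\qquad Q_1(x)=\begin{cases}\chi&\text{if $x$ matches,}\\ c&\text{otherwise.}\end{cases}\]
We have $Q_0\in\mathcal K$, as it lies below the constantly true function. If $x\unlhd x'$, then $x\preceq x'\in\mathcal K$, so $x$ does not match and $Q_1(x)=Q_0(x')$. Hence $Q_1\unlhd Q_0$.

Clearly $s_0(Q_0)=c$, which is undefined at $d_0$. To compute $s_0(Q_1)$, let $z$ be the interpretation of $\sy S_0$ that maps each $Q\succeq Q_1$ to $(c^+,\chi^-)$ and every other $Q$ to $\bot$. For $Q\succeq Q_1$ we have $s_0(Q)=Q(s_0(Q))\succeq c$, so $z^+\subseteq s_0^+$. For these $Q$ the value $z(Q)$ matches, so $Q(z(Q))=\chi$. Lemma~\ref{unfounded}, applied to $\sy S_0$ and $U=z^-$, now gives $z^-\subseteq s_0^-$. Thus $s_0(Q_1)$ matches, and therefore $s_0(Q_1)=Q_1(s_0(Q_1))=\chi$, which is true at $d_0$.

So the set $T_*$ of $\sy P$ is not closed. Hence $T_*\neq T_2$ and $\delta(\sy P)\geq3$.
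\end{proof}

\again{Theorem~\ref{inner}}{Let $D$ be infinite and let $j\geq1$ be an integer. Every program $\sy P$ that defines $s_j$ and has finite $\delta(\sy P)$ has a lower loop of length at least $\beth_j^+$.}
\begin{proof}
Put $\kappa=\beth_j$, so that $\kappa^{\aleph_0}=\kappa$, and let $n=\delta(\sy P)$. Suppose that the lower loops of the first $n$ rounds have length at most $\gamma<\kappa^+$.

For each $\theta<\kappa^+$ choose pairwise incompatible $a_{\theta,\xi}\in\sem{\tau_j}$, $\xi<\theta$. Let $Q_\theta(x)$ be true above $a_{\theta,\xi}$ if $x(a_{\theta,\eta})$ is true for all $\eta<\xi$, and undefined elsewhere. By the fixpoint equation and induction, $s_j(Q_\theta)$ is true at every $a_{\theta,\xi}$. Expand $\mathfrak S$ by the ordered sort $\kappa^+$, a constant for $\gamma$, the maps $(\theta,\xi)\mapsto a_{\theta,\xi}$ and $\theta\mapsto Q_\theta$, and, for $i<n$, the relations ``$a\in T_i^\xi$'' between atoms $a$ and ordinals $\xi$.

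\smallskip\noindent\emph{Step 1: there is an $\omega$-model whose ordinals are well-ordered up to $\gamma$, but not well-ordered altogether.}
Consider triples $(N,\ell,\eta)$, where $N$ is an $\omega$-model, $\ell$ is an order embedding of its ordinals $\leq\gamma^N$ into $\gamma+1$, and $\eta$ is an ordinal of $N$. Up to isomorphism there are at most $\kappa^{\aleph_0}=\kappa$ triples. Put $(N',\ell',\eta')<(N,\ell,\eta)$ if some elementary embedding $h:N\to N'$ satisfies $\ell'\circ h=\ell$ and $\eta'<h(\eta)$.

Suppose that this relation is well-founded. Then its ranks are bounded below $\kappa^+$. However, if $N$ is a countable elementary substructure of $\mathfrak S$ containing $\eta$, the triple $(N,\mathrm{id},\eta)$ has rank at least $\eta$. This follows by induction on $\eta$, since $N$ can be enlarged to contain any given $\eta'<\eta$. As $\eta<\kappa^+$ is arbitrary, we have a contradiction. So there is an infinite descending sequence of triples, and its direct limit is the required model. Call it $N$.

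\smallskip\noindent\emph{Step 2: $(T_i^N)^\uparrow\subseteq T_i$ and $(F_i^N)^\uparrow\subseteq F_i$ for all $i\leq n$.}
This is trivial for $i=0$. Assume it for some $i<n$. Lemma~\ref{lift}(4) gives the claim for $F_{i+1}$. For $T_{i+1}$, we show by induction on the ordinals $\xi\leq\gamma^N$ of $N$ that $((T_i^\xi)^N)^\uparrow\subseteq T_{i+1}$. The zero and limit cases are immediate. At a successor, Lemma~\ref{lift}(3) places the lifts in $\Psi(T_{i+1},F_i)^+=T_{i+1}$. The case $\xi=\gamma^N$ is the claim.

\smallskip\noindent\emph{Step 3: the contradiction.}
Call an ordinal of $N$ \emph{standard} if its predecessors are well-ordered. Choose nonstandard $\zeta<\theta$ in $N$, write $a_\xi$ for $a^N_{\theta,\xi}$, and let $Q=(Q_\theta^N)^\uparrow$. By elementary equivalence and Step~2 with $i=n$, the predicate $s_j(Q)$ is true at $a_\zeta^\uparrow$.

Let $Z$ be the set of all lifts of the $a_\xi$ with $\xi$ standard. By Lemma~\ref{lift}(2), different $a_\xi$ have no common lift. Hence $a_\xi^\uparrow\in Z$ iff $\xi$ is standard.

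We claim that $x^+\subseteq Z$ implies $Q(x)^+\subseteq Z$. Let $e\in Q(x)^+$. By the definition of $Q$, there are $x_0\lhd x$ and $\xi<\theta$ such that $a_\xi\lhd e$ and $x_0$ is true at $a_\eta$ for all $\eta<\xi$. For these $\eta$ we get $a_\eta^\uparrow\in x^+\subseteq Z$. So all predecessors of $\xi$ are standard. Therefore $\xi$ is standard and $e\in Z$.

By the claim and induction, throughout every lower loop of $\sy S_j$ the true part of $\sy s$ at $Q$ stays inside $Z$. Hence $s_j(Q)^+\subseteq Z$. This is impossible, since $a_\zeta^\uparrow\notin Z$.
\end{proof}

\end{document}
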